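# A Sperner Theorem for Decision Trees Derived from Reduced Decision Rule Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The depth of a decision tree that evaluates a system of decision rules can be exponentially smaller than the number of attributes in the system. We show that this saving disappears if only the numbers and lengths of the rules are prescribed.

Suppose that no left-hand side of a rule is properly contained in another, and that inputs may contain values that do not occur in the system. If a tree of depth $h$ finds a realizable rule or reports that there is none, then there is a system of the same kind with at most $h$ attributes, the same bound on the number of attribute values, and the same number of rules of each length and decision. Similar statements hold for finding all decisions, under the corresponding reduction, and for finding all rules.

For these problems we obtain the exact least depth as a function of the number of different left-hand sides and of bounds on the rule length and on the numbers of values and decisions. In particular, a monotone Boolean function with a decision tree of depth $h$ has at most $\binom{h}{\lfloor h/2\rfloor}$ prime implicants, however many variables it has.

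## 1 Introduction

Decision trees and systems of decision rules are two standard ways to describe a classifier in readable form. A rule system lists the conditions under which each decision applies, while a tree prescribes the order in which attributes are examined. We study how many attribute values must be queried to evaluate a given rule system. Three lines of work lead to our question.

- Durdymyradov and Moshkov [4] bounded the depth of trees derived from a rule system in terms of the number of attributes, the maximum rule length, and the maximum number of values of an attribute. They showed that, even after redundant rules are removed, the depth can be far below the number of attributes. In [5], they bounded the depth from below in terms of the number of longest rules, by counting terminal nodes. The book [6] develops this approach.

- Wegener [16] constructed monotone Boolean functions whose number of relevant variables is exponential in their decision tree depth. Wellens [17] proved upper bounds on this number.

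- Sperner [15] proved that an antichain of subsets of an $h$-element set has at most $\binom{h}{\lfloor h/2\rfloor}$ members. This was refined by the LYM inequality [14], by a theorem of Erdős on unions of antichains [7], and by a complete description of the possible numbers of members of each size [2, 3]. These results restrict rule systems that have few attributes.

A rule $(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_j}=\delta_j)\to\sigma$ is realizable for an input if the input satisfies its left-hand side. Following [4], we consider three problems: to find some realizable rule ($SR$), one realizable rule for each decision that has one ($AD$), or all realizable rules ($AR$). In their extended variants $ESR$, $EAD$, and $EAR$, the input may contain values that do not occur in the system. A system is reduced if none of its rules is made unnecessary by a shorter one; Section 2 gives the precise definitions.

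Every system with $h$ attributes has a tree of depth at most $h$. A tree of depth $h$ can involve exponentially many attributes, so one might expect it to handle many more rules than fit into a reduced system with $h$ attributes. We prove that it cannot handle even one more.

More precisely, for $ESR$ and $EAD$ on reduced systems, and for $AR$ and $EAR$ on all systems, a system with a tree of depth $h$ has the same numbers of rules of each length and decision as some system of the same kind with at most $h$ attributes (Theorem 1). The new system need not be logically equivalent to the old one. The substance of the theorem is in $ESR$ and $EAD$; the other two cases follow by counting.

As a result, the classical theorems on antichains remain true when the size of the ground set is replaced with the depth of a tree. We derive exact formulas for the least depth (Theorem 2), a lower bound for each individual reduced system in the problem $ESR$ (Theorem 3), and sharp bounds for monotone Boolean functions (Theorem 4). We know of no earlier statement of Theorem 1, even in the Boolean case. It has no analogue for $SR$ and $AD$.

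Section 2 fixes the definitions, and Section 3 collects auxiliary statements. The main theorem is proved in Section 4 and applied to lower bounds in Section 5. Section 6 concludes the paper.

## 2 Main Definitions and Notation

The definitions in the first two subsections are those of [4].

### 2.1 Decision Rule Systems

A *decision rule* $r$ has the form
$$(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_j}=\delta_j)\to\sigma,$$
where the attributes are distinct and $\delta_1,\ldots,\delta_j,\sigma$ are nonnegative integers. The number $j\ge0$ is its *length*, $\sigma$ is its *decision*, and the set $K(r)$ of its equations is its *left-hand side*. Rules with the same left-hand side and decision are identified.

A *system* $S$ is a finite nonempty set of rules. We write $A(S)$ for its set of attributes, $n(S)=|A(S)|$, $D(S)$ for its set of decisions, and $d(S)$ for the maximum length of its rules. The set of values with which an attribute $a$ occurs in $S$ is $V_S(a)$. We put $k(S)=\max_a|V_S(a)|$, with $k(S)=0$ if $n(S)=0$.

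An *ordinary input* gives each $a\in A(S)$ a value from $V_S(a)$. An *extended input* may also use the symbol $*$, which stands for any other value.

**Definition 1.** A system is *$SR$-reduced* if it has no rules $r,r'$ with $K(r')\subsetneq K(r)$. It is *$AD$-reduced* if it has no such pair of rules with the same decision.

### 2.2 Decision Trees

Each nonterminal node of a *decision tree over $S$* queries an attribute $a\in A(S)$. In an *o-tree*, the node has one outgoing edge for each element of $V_S(a)$. In an *e-tree*, it has one for each element of $V_S(a)\cup\{*\}$. Terminal nodes, or *leaves*, are labeled with subsets of $S$. For a path $\xi$ from the root to a leaf, $K(\xi)$ is the set of equations obtained along $\xi$, and $\tau(\xi)$ is the label of the leaf.

**Definition 2.** An o-tree *solves* $AR$, $AD$, or $SR$ if every such path with consistent $K(\xi)$ satisfies two conditions. First, $K(r)\subseteq K(\xi)$ for all $r\in\tau(\xi)$. Second, $K(r)\cup K(\xi)$ is inconsistent

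- for every $r\in S\setminus\tau(\xi)$, in the case of $AR$;
- for every $r\in S$ whose decision does not occur in $\tau(\xi)$, in the case of $AD$;
- for every $r\in S$ whenever $\tau(\xi)=\emptyset$, in the case of $SR$.

The same conditions on an e-tree define solving $EAR$, $EAD$, and $ESR$.

The *depth* of a tree is the largest number of queries on a path. The minimum depth of a tree over $S$ that solves a problem $C$ is denoted by $h_C(S)$. By [4, Lemma 3],
$$h_C(S)\le n(S),\qquad h_{AR}(S)\le h_{EAR}(S).\tag{1}$$

### 2.3 Profiles and Functions Characterizing Depth

**Definition 3.** The *profile* of $S$ is the function that assigns to a pair $(j,\sigma)$ the number of rules in $S$ with length $j$ and decision $\sigma$.

Let $m(S)$ be the number of different left-hand sides in $S$, and let $m_j(S)$ be the number of those of length $j$.

We call $SR$-reduced systems *$ESR$-admissible* and $AD$-reduced systems *$EAD$-admissible*. Every system is *$AR$-admissible* and *$EAR$-admissible*. Deleting all rules $r$ that violate the relevant condition of Definition 1 does not change $h_{ESR}$ or $h_{EAD}$, respectively [4, Lemma 9].

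**Definition 4.** For $C\in\{ESR,EAD,AR,EAR\}$ and positive integers $m,d,k,t$, let $h_C(m,d,k,t)$ be the minimum of $h_C(S)$ over all $C$-admissible systems with
$$m(S)=m,\qquad d(S)\le d,\qquad k(S)\le k,\qquad |D(S)|\le t.$$

## 3 Auxiliary Statements

We first pass from rule systems to monotone functions.

Fix $k\ge1$ and let $P_n=\{*,0,\ldots,k-1\}^n$. Write $x\le y$ if $x_i\in\{*,y_i\}$ for every $i$. The *rank* $|x|$ is the number of coordinates of $x$ different from $*$. The points of rank $j$ form the $j$th *level*. The $j$th level of $P_h$ has
$$w_j(h)=\binom hj k^j$$
points. For $k=1$, we identify a point with its set of coordinates different from $*$. Then $P_n$ is the Boolean cube.

Let $f:P_n\to\{0,1\}$ be monotone. A *minimal point* of $f$ is a minimal element of $f^{-1}(1)$. Let $m_j(f)$ be the number of minimal points of rank $j$. Let $h(f)$ be the minimum depth of a tree that computes $f$ by querying coordinates, with $k+1$ possible answers to each query.

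A tree is *full of depth $h$* if every path from the root to a leaf makes exactly $h$ queries, all to different coordinates. If $h\le n$, any tree of depth at most $h$ can be made full by removing repeated queries and adding superfluous ones. The leaves of a full tree correspond to the sequences of answers, that is, to the points of $P_h$. In particular, each leaf has a rank.

For $h(f)\le h\le n$, let $z_j^h(f)$ be the number of leaves of rank $j$ with label $0$ in a full tree of depth $h$ that computes $f$. Counting the inputs that reach each leaf gives the polynomial identity
$$\sum_{x:\,f(x)=0}T^{|x|}=(1+kT)^{n-h}\sum_j z_j^h(f)\,T^j.$$
Hence $z_j^h(f)$ does not depend on the choice of the tree.

In the next two lemmas, $S$ is a system with $n=n(S)>0$ and $k(S)\le k$. After renaming, we may assume that $A(S)=\{a_1,\ldots,a_n\}$ and $V_S(a_i)\subseteq\{0,\ldots,k-1\}$. We identify a left-hand side with the point of $P_n$ that has the prescribed values and $*$ elsewhere. For $R\subseteq S$, define a monotone function on $P_n$ by setting $f_R(x)=1$ if and only if $K(r)\le x$ for some $r\in R$. Let $S_\sigma$ be the set of rules of $S$ with decision $\sigma$.

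**Lemma 1.**

(a) *If $S$ is $SR$-reduced, then the minimal points of $f_S$ are exactly the left-hand sides in $S$, and $h(f_S)\le h_{ESR}(S)$.*

(b) *If $S$ is $AD$-reduced and $\sigma\in D(S)$, then the minimal points of $f_{S_\sigma}$ are exactly the left-hand sides in $S_\sigma$, and $h(f_{S_\sigma})\le h_{EAD}(S)$.*

*Proof.* In both cases the left-hand sides form an antichain, so they are the minimal points.

An e-tree can process any $x\in P_n$ by treating a value $x_i\notin V_S(a_i)$ as $*$. This does not change the set of realizable rules. If the tree solves $ESR$, its output is nonempty exactly when $f_S(x)=1$. If it solves $EAD$, its output contains a rule with decision $\sigma$ exactly when $f_{S_\sigma}(x)=1$. ∎

The next lemma bounds each level separately.

**Lemma 2.** *Let $C\in\{EAD,AR,EAR\}$, let $S$ be $C$-admissible, and let $h=h_C(S)$. Then $m_j(S)\le w_j(h)$ for all $j$.*

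*Proof.* Let $C=EAD$. Regard an optimal tree as a tree on $P_n$, as in Lemma 1, and make it full of depth $h$. On the input $K(r)$, the rule $r$ is the only realizable rule with its decision. It must therefore be output, so all its equations occur on the path. All other answers on this path are $*$. Thus the leaf has rank $|K(r)|$ and determines $K(r)$. There are only $w_j(h)$ leaves of rank $j$.

Let $C\in\{AR,EAR\}$. By (1), some o-tree of depth at most $h$ solves $AR$. All left-hand sides satisfied by an ordinary input are subsets of $K(\xi)$, where $\xi$ is the path of this input. So at most $\binom hj$ of them have length $j$. A uniformly random ordinary input satisfies a given left-hand side of length $j$ with probability at least $k^{-j}$. Hence $m_j(S)k^{-j}\le\binom hj$. ∎

We use the following theorem of Frankl, Füredi, and Kalai [9]; see also [10, Section 3]. A simplicial complex is *$h$-colorable* if its vertices can be colored with $h$ colors so that no face contains two vertices of the same color. A set of positive integers is *$h$-permissible* if its elements are pairwise incongruent modulo $h$.

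**Lemma 3** ([9]). *Suppose that a finite $h$-colorable simplicial complex has $c_j$ faces with $j$ vertices, for each $j$. For each $j$, take the first $c_j$ of the $h$-permissible $j$-element sets in colexicographic order. The chosen sets form a simplicial complex.*

Identify $x\in P_h$ with the set $\{i+hx_i:x_i\ne*\}$. These sets are exactly the $h$-permissible subsets of $\{1,\ldots,hk\}$, and they precede all other $h$-permissible sets of the same size. We order each level of $P_h$ accordingly.

To *compress* a subset of $P_h$ is to replace its part in each level with the initial segment of that level of the same size. By Lemma 3, the compression of a downward closed set is downward closed. This is also trivially true for $h=0$.

**Lemma 4.** *Let $F$ be a monotone function on $P_h$, and let $F'$ be the function whose set of zeros is the compression of $F^{-1}(0)$. Then $F'$ is monotone. In each level $j$, the first $m_j(F)$ points after the zeros of $F'$ are minimal points of $F'$.*

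*Proof.* The set $F^{-1}(0)$ is downward closed, so $F'$ is monotone. The set $F^{-1}(0)$ remains downward closed when we add the minimal points of $F$ of rank $j$. The compression of the enlarged set consists of the zeros of $F'$ and the $m_j(F)$ points in the statement. It is downward closed, so every point strictly below one of these points is a zero of $F'$. ∎

## 4 Least Depth for a Given Profile

We begin by comparing two functions that are computed by unrelated trees of the same depth. For monotone functions $f\le g$ on $P_n$, let $\mu_j(f,g)$ be the number of minimal points $x$ of $g$ with $|x|=j$ and $f(x)=0$.

**Lemma 5.** *Let $k=1$, and let $f\le g$ be monotone functions on $P_n$ with $h(f),h(g)\le h\le n$. Then, for every $j$,*
$$z_j^h(g)+\mu_j(f,g)\le z_j^h(f).\tag{2}$$

*Proof.* Let $E$ be the exterior algebra of $\mathbb R^n$, with generators $e_1,\ldots,e_n$ and monomial basis $e_X$, $X\subseteq\{1,\ldots,n\}$. Choose a subspace $U\subseteq\mathbb R^n$ of dimension $n-h$ whose projection onto any $n-h$ coordinates is bijective. For example, take the vectors $(p(1),\ldots,p(n))$, where $p$ is a polynomial of degree less than $n-h$.

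Let $L\subseteq E$ be the exterior algebra of $U$, so that $\dim L=2^{n-h}$. Let $L^+$ be its part of positive degree. Let $N=L^+E$ be the span of the products of elements of $L^+$ and $E$. This graded subspace does not depend on $f$, $g$, or their trees.

Take a full tree of depth $h$ for $f$. For a leaf $u$, let $Y_u$ be the set of coordinates answered with $*$ on the path to $u$, and let $X_u$ be the set of the other coordinates queried on this path. Order the leaves lexicographically by their answers, with $*$ first. If $u<v$, then the coordinate queried at the node where their paths separate lies in $Y_u\cap X_v$. Therefore
$$e_{X_v}e_{Y_u}=0\qquad\text{for }u<v.$$

We claim that
$$E=\bigoplus_u Le_{X_u},\qquad \dim Le_{X_u}=2^{n-h}.\tag{3}$$
Suppose that $\sum_v\lambda_ve_{X_v}=0$, where the elements $\lambda_v\in L$ are not all zero. Let $u$ be the first leaf with $\lambda_u\ne0$. Multiplying on the right by $e_{Y_u}$, we get $\lambda_ue_{X_u\cup Y_u}=0$.

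Let $\pi$ be the algebra endomorphism of $E$ that sends $e_i$ to zero for $i\in X_u\cup Y_u$ and fixes the other $n-h$ generators. By the choice of $U$, it is injective on $L$. So $\pi(\lambda_u)$ is nonzero, and it involves no generator indexed by $X_u\cup Y_u$. Hence
$$\lambda_ue_{X_u\cup Y_u}=\pi(\lambda_u)e_{X_u\cup Y_u}\ne0,$$
a contradiction. Thus the sum in (3) is direct and its terms have the stated dimension. There are $2^h$ leaves and $\dim E=2^n$, so (3) follows.

Let $J_f$ be the span of the monomials $e_X$ with $f(X)=1$. It is an ideal because $f$ is monotone. The input $X_u$ reaches the leaf $u$, so $J_f$ contains $Le_{X_u}$ whenever $u$ has label $1$. Exactly $2^{n-h}$ inputs reach each leaf. Comparing dimensions gives the first of the following equalities, and multiplying (3) by $L^+$ gives the second:
$$J_f=\bigoplus_{u\text{ has label }1}Le_{X_u},\qquad N=\bigoplus_uL^+e_{X_u}.$$
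They have two consequences.

(i) The classes of the monomials $e_{X_u}$, where $u$ has label $0$, form a basis of $E/(N+J_f)$. So the component of degree $j$ of this quotient has dimension $z_j^h(f)$.

(ii) The space $N\cap J_f$ is the sum of the spaces $L^+e_{X_u}$ over the leaves with label $1$. If a monomial $e_X$ occurs in an element of this sum, then $X$ properly contains a set on which $f$ equals $1$. So every element of $N\cap J_f$ has coefficient zero at each minimal point of $f$.

The same argument, applied to a tree for $g$, proves (i) and (ii) for $g$ with the same space $N$.

Let $\mathcal M$ be the set of minimal points of $g$ of rank $j$ at which $f$ equals $0$. We show that the monomials $e_X$, $X\in\mathcal M$, are linearly independent modulo $N+J_f$. Suppose that
$$\sum_{X\in\mathcal M}c_Xe_X=\nu+\varphi,\qquad \nu\in N,\quad\varphi\in J_f.$$
The left side lies in $J_g$, and $J_f\subseteq J_g$, so $\nu\in N\cap J_g$. Let $X\in\mathcal M$. The coefficient of $e_X$ in $\nu$ is zero by (ii) for $g$. Its coefficient in $\varphi$ is zero because $f(X)=0$. Hence $c_X=0$.

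These $\mu_j(f,g)$ independent classes have degree $j$ and lie in the kernel of the natural surjection
$$E/(N+J_f)\longrightarrow E/(N+J_g).$$
Now (2) follows from (i). ∎

**Lemma 6.** *For every $k\ge1$, inequality (2) holds for all monotone functions $f\le g$ on $P_n$ with $h(f),h(g)\le h\le n$.*

*Proof.* For $y\in\{0,\ldots,k-1\}^n$, let $f^y$ and $g^y$ be the restrictions of $f$ and $g$ to the Boolean cube $\{x:x\le y\}$. Fix full trees of depth $h$ for $f$ and $g$. At each node that queries a coordinate $i$, keep only the edges labeled $*$ and $y_i$. This gives full trees for $f^y$ and $g^y$. A leaf of rank $j$ is kept for exactly $k^{n-j}$ choices of $y$.

The minimal points of $g^y$ are exactly the minimal points of $g$ that lie below $y$. A point of rank $j$ lies below exactly $k^{n-j}$ choices of $y$. Summing the inequalities of Lemma 5 for $f^y\le g^y$ over all $y$ and dividing by $k^{n-j}$, we obtain (2). ∎

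**Lemma 7.** *Let $f$ be a monotone function on $P_n$ with $h(f)\le h\le n$. There is a monotone function $F$ on $P_h$ that has, for every $j$, exactly $z_j^h(f)$ zeros of rank $j$ and at least $m_j(f)$ minimal points of rank $j$.*

*Proof.* We use induction on $h$. If $h=0$, then $f$ is constant, and we take the same constant on the one-point set $P_0$.

Let $h\ge1$, and take a full tree of depth $h$ for $f$. We may assume that its root queries the first coordinate. For $q\in\{*,0,\ldots,k-1\}$, put $f_q(y)=f(q,y)$. These monotone functions on $P_{n-1}$ have full trees of depth $h-1$, and $f_*\le f_\delta$ for $\delta=0,\ldots,k-1$.

A point $(*,y)$ is minimal for $f$ if and only if $y$ is minimal for $f_*$. A point $(\delta,y)$ is minimal for $f$ if and only if $y$ is minimal for $f_\delta$ and $f_*(y)=0$. With terms of negative index taken to be zero, we therefore have
$$m_j(f)=m_j(f_*)+\sum_{\delta=0}^{k-1}\mu_{j-1}(f_*,f_\delta).\tag{4}$$
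Counting leaves in the subtrees of the root gives
$$z_j^h(f)=z_j^{h-1}(f_*)+\sum_{\delta=0}^{k-1}z_{j-1}^{h-1}(f_\delta).\tag{5}$$

Apply the induction hypothesis and then Lemma 4 to each $f_q$. We obtain monotone functions $F_q$ on $P_{h-1}$ with the following property. In level $j$, the zeros of $F_q$ are the first $z_j^{h-1}(f_q)$ points, and the next $m_j(f_q)$ points are minimal points of $F_q$.

By Lemma 6,
$$z_j^{h-1}(f_\delta)+\mu_j(f_*,f_\delta)\le z_j^{h-1}(f_*).\tag{6}$$
In particular, every zero of $F_\delta$ is a zero of $F_*$. So $F_*\le F_\delta$, and the function $F(q,y)=F_q(y)$ on $P_h$ is monotone. By (5), it has the required numbers of zeros.

Consider the first $\mu_j(f_*,f_\delta)$ points of level $j$ after the zeros of $F_\delta$. They are minimal points of $F_\delta$ because $\mu_j(f_*,f_\delta)\le m_j(f_\delta)$. They are zeros of $F_*$ by (6). Hence
$$\mu_j(F_*,F_\delta)\ge\mu_j(f_*,f_\delta).$$
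Also $m_j(F_*)\ge m_j(f_*)$. Identity (4) holds for $F$ as well as for $f$, so $m_j(F)\ge m_j(f)$. ∎

**Theorem 1.** *Let $C\in\{ESR,EAD,AR,EAR\}$. For every $C$-admissible system $S$, there is a $C$-admissible system $S'$ with the same profile such that*
$$k(S')\le k(S),\qquad n(S')\le h_C(S).$$
*Consequently, over all $C$-admissible systems with a given profile and at most $k$ values per attribute, the minimum of $h_C(S)$ equals the minimum of $n(S)$, provided that such systems exist.*

*Proof.* If $n(S)=0$, take $S'=S$. Otherwise, put $k=k(S)$ and $h=h_C(S)\le n(S)$. We regard the points of $P_h$ as left-hand sides over $h$ attributes.

Let $C=ESR$. By Lemmas 1 and 7, there is a length-preserving injection from the left-hand sides in $S$ to the minimal points of a monotone function on $P_h$. Replace each left-hand side with its image and keep the decisions. The images form an antichain, so the resulting system is $SR$-reduced.

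Let $C=EAD$. Do the same for each subsystem $S_\sigma$ separately, using the same $h$ attributes. The union of the resulting systems is $AD$-reduced.

Let $C\in\{AR,EAR\}$. By Lemma 2, there is a length-preserving injection from the left-hand sides in $S$ to $P_h$, and any such injection suffices.

The last statement follows from the first and from (1). ∎

**Remark 1.** The triangularity argument for (3) is the one used in exterior algebra proofs of the skew set-pair inequality [8], a method that goes back to Lovász. In the language of Aramova, Avramov, and Herzog [1], the decompositions in Lemma 5 show that the exterior face ring $E/J_f$, if nonzero, has depth at least $n-h$. For $h=n-1$, this is the acyclicity of nonevasive complexes, due to Kahn, Saks, and Sturtevant [12].

Kämpf and Kubitzke [13, Theorem 2.9] describe the algebraic shifting of a complex with a given exterior depth, which offers another route to the case $k=1$. Shifting does not respect the grouping of equations by attributes. We reach all $k$ through the linear inequality (2), which can be averaged. The gluing of nested compressed sets in Lemma 7 is similar to a construction of Frohmader [10] for flag complexes.

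**Remark 2.** The restrictions in Theorem 1 are necessary, as the devices in [4, Lemmas 16 and 17] show. Take an arbitrarily large $SR$-reduced system with $k(S)=1$ in which all decisions are $0$. Adding the rule $\to0$ gives a nonreduced system with $h_{ESR}=h_{EAD}=0$. Adding instead the rule $(a=0)\to0$, where $a$ is a new attribute, gives a reduced system with $h_{SR}=h_{AD}=1$.

## 5 Unimprovable Lower Bounds

We now turn the results of Section 4 into numerical bounds.

**Lemma 8.** *Let $f$ be a monotone function on $P_n$ with $h(f)\le h\le n$. Put $\rho_{-1}=1$ and $\rho_j=z_j^h(f)/w_j(h)$ for $0\le j\le h$. Then $m_j(f)=0$ for $j>h$, and*
$$m_j(f)\le w_j(h)(\rho_{j-1}-\rho_j)\qquad(0\le j\le h).\tag{7}$$
*In particular,*
$$\sum_{j=0}^h\frac{m_j(f)}{w_j(h)}\le1.\tag{8}$$

*Proof.* Let $F$ be given by Lemma 7. There are no points of rank greater than $h$ in $P_h$, so $m_j(f)=0$ for $j>h$. For $j=0$, inequality (7) follows from $z_0^h(f)+m_0(F)=1$.

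Let $1\le j\le h$. Each zero or minimal point of $F$ of rank $j$ covers $j$ points, all of which are zeros of $F$. Each point of rank $j-1$ is covered by $k(h-j+1)$ points. Hence
$$j\bigl(z_j^h(f)+m_j(f)\bigr)\le k(h-j+1)\,z_{j-1}^h(f).$$
Dividing by $jw_j(h)=k(h-j+1)w_{j-1}(h)$ gives (7). The differences $\rho_{j-1}-\rho_j$ sum to $1-\rho_h\le1$, which gives (8). ∎

### 5.1 Exact Values of $h_C(m,d,k,t)$

Let $W_s(h,d,k)$ be the sum of the $s$ largest of the numbers $\binom hjk^j$, $0\le j\le d$. If $s>d$, it is the sum of all of them.

**Theorem 2.** *For all positive integers $m,d,k,t$,*

(a) $h_{ESR}(m,d,k,t)=\min\{h\ge0:W_1(h,d,k)\ge m\}$;

(b) $h_{EAD}(m,d,k,t)=\min\{h\ge0:W_t(h,d,k)\ge m\}$;

(c) $h_{AR}(m,d,k,t)=h_{EAR}(m,d,k,t)=\min\{h\ge0:W_{d+1}(h,d,k)\ge m\}$.

*Proof.* Let $s$ be $1$, $t$, or $d+1$ in cases (a), (b), and (c), respectively.

For the lower bound, take a system $S$ as in Definition 4 and put $h=h_C(S)$. If $n(S)=0$, then $m=1=W_s(0,d,k)$. Let $n(S)>0$. By Lemmas 1, 2, and 8, no rule has length greater than $h$. For $0\le j\le\min\{d,h\}$, put $y_j=m_j(S)/w_j(h)$. We claim that
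$$0\le y_j\le1,\qquad\sum_jy_j\le s.$$

In case (a), this follows from Lemma 1 and (8). In cases (b) and (c), Lemma 2 gives $y_j\le1$, which settles (c). In case (b), we also have $m_j(S)\le\sum_{\sigma\in D(S)}m_j(f_{S_\sigma})$. Adding the inequalities (8) for these at most $t$ functions gives $\sum_jy_j\le t$.

Under these constraints, $\sum_jy_jw_j(h)$ is at most the sum of the $s$ largest weights. Hence $m\le W_s(h,d,k)$.

Conversely, let $m\le W_s(h,d,k)$. Choose $m$ points from at most $s$ levels of $P_h$, all of rank at most $d$, and make each of them the left-hand side of one rule. In case (b), let the decision of a rule be its length. In the other cases, let it be $0$. This system satisfies the conditions of Definition 4 and has at most $h$ attributes. By (1), it has a tree of depth at most $h$. ∎

**Remark 3.** The earlier bound of this type is $h_{EAR}(S)\ge\log_{k(S)+1}m_{d(S)}(S)$ for $n(S)>0$ [5, Lemma 4]. Counting leaves, as is done there and in Lemma 2, does not prevent all levels from being filled at once. This is indeed possible in case (c). Parts (a) and (b) need the inequality (8) between different levels. For example, if $k=1$ and the length is unrestricted, counting leaves allows $2^h$ left-hand sides in the problem $ESR$, while the true maximum is $\binom h{\lfloor h/2\rfloor}$.

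### 5.2 Bounds for Individual Systems

For a left-hand side $K$ in $S$, let $v(K)$ be the product of the numbers $|V_S(a)|$ over the attributes $a$ in $K$.

**Theorem 3.** *Let $S$ be $SR$-reduced and let $h=h_{ESR}(S)$. Then $d(S)\le h$ and*
$$\sum_K\frac1{\binom h{|K|}\,v(K)}\le1,\tag{9}$$
*where the sum is over the different left-hand sides in $S$.*

*Proof.* The case $n(S)=0$ is immediate. Let $n(S)>0$. Lemmas 1 and 8 give $d(S)\le h$, as does [4, Lemma 8].

For an ordinary input $y$, restrict $f_S$ to the Boolean cube $\{x:x\le y\}$. The restriction has a tree of depth at most $h$, and its minimal points are the left-hand sides satisfied by $y$. By (8) with $k=1$,
$$\sum_{K\le y}\binom h{|K|}^{-1}\le1.$$
A uniformly random ordinary input satisfies $K$ with probability $1/v(K)$. Averaging over $y$ gives (9). ∎

A full level of $P_h$ attains equality in (9). So do some systems with exponentially many attributes.

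**Example 1.** We use a many-valued version of Wegener's function [16]. Let $2\le j\le h$. Take attributes $a_1,\ldots,a_{h-1}$ and a further attribute $b_y$ for each $y\in P_{h-1}$ of rank $j-1$. All decisions are $0$. The left-hand sides are the points of $P_{h-1}$ of rank $j$ and the conjunctions $y\wedge(b_y=\delta)$, $0\le\delta<k$.

All rules have length $j$, so the system is $SR$-reduced. It has $h-1+\binom{h-1}{j-1}k^{j-1}$ attributes, and the number of its rules is
$$\binom{h-1}jk^j+\binom{h-1}{j-1}k^j=\binom hjk^j.$$
To solve $ESR$, query $a_1,\ldots,a_{h-1}$. If the sequence $y$ of answers has rank at least $j$, a realizable rule has been found. If its rank is less than $j-1$, no rule is realizable. Otherwise, it remains to query $b_y$. Thus $h_{ESR}\le h$. Theorem 3 excludes a smaller depth, and (9) holds with equality.

**Remark 4.** Inequality (9) also implies the lower bound in [4, Theorem 2(d)]. Let $n=n(S)>0$, $d=d(S)$, and $k=k(S)$. Give each equation $a=\delta$ occurring in $S$ the weight $1/|V_S(a)|$. The total weight is $n$, and the equations of one left-hand side $K$ have total weight at most $|K|k^{|K|-1}/v(K)$. By (9) and $d\le h$,
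$$nk\le\max_{1\le j\le d}j\binom hjk^j\le\min\left\{(hk)^d,\ d\left(\frac{ehk}d\right)^d\right\}.$$
Put $x=(nk)^{1/d}/k$. Since $ed^{1/d}<4$, we get $h\ge\max\{d,x,dx/4\}$, in place of the bound $\max\{d,x-d\}$ in [4]. In particular, $d\lceil x\rceil\le dx+d\le5h$. So the upper bound $2d\lceil x\rceil$ on the least depth in [4, Theorem 2(d)] cannot be improved by more than a factor of $10$.

### 5.3 Bounds for Monotone Boolean Functions

**Theorem 4.** *Let $f$ be a monotone Boolean function of any number of variables that has a decision tree of depth at most $h$.*

(a) *Some antichain of subsets of $\{1,\ldots,h\}$ has, for each $j$, as many $j$-element members as $f$ has prime implicants with $j$ variables. In particular, $f$ has at most $\binom h{\lfloor h/2\rfloor}$ prime implicants.*

(b) *The total number of prime implicants and prime implicates of $f$ is at most $\binom{h+1}{\lfloor(h+1)/2\rfloor}$.*

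*Both bounds are attained for every $h$.*

*Proof.* Adding dummy variables if necessary, assume that $f$ has at least $h$ variables. Its prime implicants are its minimal points, so (a) follows from Lemmas 7 and 8 with $k=1$.

For (b), take $\rho_j$ from Lemma 8 and put $\rho_{h+1}=0$. The numbers $\Delta_j=\rho_{j-1}-\rho_j$, $0\le j\le h+1$, are nonnegative and sum to $1$. By (7), $m_j(f)\le\binom hj\Delta_j$.

The prime implicates of $f$ correspond to the minimal points of the dual function $g(X)=1-f(\overline X)$. Exchanging the two answers at each node and the two leaf labels turns a full tree for $f$ into a full tree for $g$. Hence the number that plays the role of $\rho_i$ for $g$ is $1-\rho_{h-i}$. Applying (7) to $g$ gives
$$m_{h+1-j}(g)\le\binom h{j-1}\Delta_j\qquad(1\le j\le h+1).$$
The total in (b) is therefore at most
$$\sum_{j=0}^{h+1}\binom{h+1}j\Delta_j\le\binom{h+1}{\lfloor(h+1)/2\rfloor}.$$

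Both bounds are attained by the function of $h$ variables that equals $1$ exactly when at least $\lceil h/2\rceil$ of them equal $1$. ∎

**Remark 5.** When $h$ is the number of variables, the bound in (a) is Sperner's [15], and the bound in (b) follows from the work of Hansel [11]. Depth cannot be replaced with nondeterministic depth, that is, certificate complexity. Indeed, a conjunction of $c$ disjunctions on disjoint sets of $c$ variables has certificate complexity $c$ and has $c^c$ prime implicants.

## 6 Conclusion

For the problems $ESR$ and $EAD$ on reduced systems, and for $AR$ and $EAR$ on arbitrary systems, we proved that the least depth compatible with a given profile and a given bound on the number of values equals the least number of attributes compatible with them. This gave exact lower bounds on depth and extended the theorems of Sperner and Erdős and the LYM inequality to decision trees.

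It would be interesting to know whether similar statements hold for rules with inequalities on ordered attributes, and for partitions of the inputs into subcubes that do not come from a tree.
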